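\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Law}{Law}

\title{The Exact Cost of Dependence in\\ Single Trajectory Nonparametric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonparametric least squares estimator (LSE) computed from one trajectory of length $T$, with error measured on an independent trajectory. Suppose the hypothesis class has supremum norm entropy of order $\delta^{-q}$ with $q<2$, the noise level is $\sigma$, and the mixing time is $\tau$. Ziemann, Sandberg and Matni bounded the error by $(\sigma^2/T)^{1/(2+q)}+(\tau/T)^{1/(2+q)}$. Later work moved $\tau$ out of the leading term under norm equivalence conditions. We show that no such condition is needed: the second term can be replaced by $(\tau/T)^{1/\max\{1,q\}}$, with a logarithm at $q=1$. This follows from an entropy integral bound that holds for every covariate process. With matching lower bounds, it determines the minimax risk up to universal constants for every entropy profile and three forms of dependence: contraction, a given mixing time, and an arbitrary sequence of $\beta$-mixing coefficients. In particular, for coefficients $k^{-a}$ the i.i.d.\ rate survives exactly when $a\ge 1/(1+q)$ in mean error, and exactly when $a\ge 2/q$ in mean square error.
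\end{abstract}

\section{Introduction}

We study data produced by the time-series model
\begin{equation}\label{eq:ts}
y_t=f_\star(x_t)+w_t,\qquad t=0,\dots,T-1,
\end{equation}
in which $f_\star$ is an unknown member of a known class $\F$. The choice $y_t=x_{t+1}$ gives the dynamical system
\begin{equation}\label{eq:ar}
x_{t+1}=f_\star(x_t)+w_t.
\end{equation}
The learner sees one trajectory and must predict on another. Dependence among the covariates could hurt in two ways. It could make the noise harder to average out, or it could leave parts of the state space poorly explored.

Ziemann, Sandberg and Matni \cite{ZSM} showed that martingale noise averages out as it does for independent data. Their bound on the second effect, however, is the error one would incur with $T/\tau$ noisy samples, where $\tau$ is the mixing time. The leading term of their main theorem therefore deteriorates as the system becomes less stable. In this paper we determine the worst-case size of the second effect. For a nonparametric class and a fixed mixing time it is always of lower order.

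\paragraph{Problem Formulation}
The covariates take values in a Borel set $\mathsf X\subset\mathbb R^{d_x}$, the targets in $\mathbb R^{d_y}$, and $|\cdot|$ is the Euclidean norm. There is a filtration for which $x_t$ is $\mathcal F_{t-1}$-measurable, $w_t$ is $\mathcal F_t$-measurable, and, for some $\sigma>0$,
\begin{equation}\label{eq:noise}
\E[e^{\langle v,w_t\rangle}\mid\mathcal F_{t-1}]\le e^{\sigma^2|v|^2/2}\qquad\text{for all }v\in\mathbb R^{d_y}.
\end{equation}
The class $\F\ni f_\star$ consists of Borel functions and is totally bounded in the metric $\|f-g\|_\infty=\sup_x|f(x)-g(x)|$. Let $\nu=\frac1T\sum_t\Law(x_t)$, and let $\xi\sim\nu$ be independent of the data. For $r\in[1,2]$, the risk of an estimator $\tilde f$ is
\[
\R_r(\tilde f)=\big(\E|\tilde f(\xi)-f_\star(\xi)|^r\big)^{1/r}.
\]
The criterion of \cite{ZSM} is $r=1$, and that of \cite{ZT,ZTPM} is $r=2$. The LSE is any measurable choice of
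\begin{equation}\label{eq:lse}
\hat f\in\argmin_{f\in\F}\sum_{t=0}^{T-1}|y_t-f(x_t)|^2.
\end{equation}
For very large classes the LSE can be suboptimal even with independent data \cite{BM}. We therefore also consider $\hat f^\gamma$, the minimizer of the same objective over a minimal $\gamma$-net of $\F$.

\subsection{Contributions}

Theorem~\ref{thm:main} bounds the risk by the training error, times a constant arbitrarily close to one, plus an entropy integral. It makes no assumption on the covariate process. For entropy of order $\delta^{-q}$ it gives, informally,
\[
\R_1(\hat f)\lesssim\left(\frac{\text{noise variance}}{\text{trajectory length}}\right)^{1/(2+q)}
+\left(\frac{\text{mixing time}}{\text{trajectory length}}\right)^{1/\max\{1,q\}}.
\]
In \cite{ZSM} the second exponent is $1/(2+q)$. For a system contracting at rate $\lambda$, the mixing time is replaced by $1/(1-\lambda)$ times a logarithm, where \cite{ZSM} has $1/(1-\lambda)^2$.

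Theorem~\ref{thm:minimax} shows that the entropy integral cannot be improved by any estimator. The upper and lower bounds agree up to universal constants, with no regularity condition on the entropy or on the decay of the mixing coefficients. We also give a high probability version, Proposition~\ref{prop:hp}, which \cite{ZSM} left for future work.

\subsection{Further Related Work}

The closest results are those of Ziemann and Tu \cite{ZT} and of Ziemann, Tu, Pappas and Matni \cite{ZTPM}. Both obtain a leading term free of the mixing time after a burn-in. The first assumes trajectory hypercontractivity, $\|g\|_{L^4}^4\le C\|g\|_{L^2}^{2\alpha}$ with $\alpha>1$, on the centered class. For a class that is merely bounded, it returns the deflated rate of \cite{ZSM}. The second assumes that an exponential Orlicz norm is controlled by a power of the $L^2$ norm. Wang and Tyagi \cite{WT} avoid hypercontractivity, but the dependence parameter divides the sample size in their rate for H\"older classes. We need no such condition and lose nothing in the leading term. On the other hand, those papers cover unbounded classes, misspecification or switching, which we do not.

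Earlier separations between noise and dependence were found in \cite{NWBJN} for linear regression, and in \cite{Yang} for dependent errors. Deb and Mukherjee \cite{DM} prove two-sided maximal inequalities under long-range dependence, and obtain i.i.d.\ rates for sufficiently complex classes. Letting the block length \cite{Yu} vary with the scale is an idea from that literature \cite{DMR,DM}.

For independent data, the division of the risk into a noise term and a one-sided, noise-free term is due to Mendelson \cite{Men}. It is also known in that case that a finite supremum norm entropy integral makes empirical and population $L^2$ norms agree to order $T^{-1/2}$ \cite{GMPT,vdG}. Approximating each level set of a function by a net of matching radius goes back to \cite{BLM} and is standard in sampling discretization \cite{DPSTT}. Integrals of a complexity measure without a square root appear in noiseless regression \cite{ACSZ,DMM}. What is new here is the combination of these ideas for dependent trajectories, and the proof that the resulting bound is the minimax risk.

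\subsection{Preliminaries and Notation}

Let $\mathcal N(s)$ be the least number of closed $\|\cdot\|_\infty$-balls of radius $s$, centered in $\F$, that cover $\F$. Put $H(s)=\log\mathcal N(s)$, and fix $B>0$ with $H(B)=0$. We write $\F_\star=\F-f_\star$ and $\nu_T=\frac1T\sum_t\delta_{x_t}$. The norms of $L^r(\nu)$ and $L^r(\nu_T)$ are $\|\cdot\|_r$ and $\|\cdot\|_{r,T}$. The training error is $\mathcal E(\tilde f)=(\E\|\tilde f-f_\star\|_{2,T}^2)^{1/2}$. We abbreviate $rs^{r-1}ds$ to $ds^r$. Constants in $\lesssim$ and $\asymp$ are universal unless stated otherwise.

The class induces a pseudometric on $\mathsf X$, and with it an enlargement of sets:
\[
d_\F(x,x')=\sup_{f,g\in\F}|(f-g)(x)-(f-g)(x')|,\qquad A^s=\{x:d_\F(x,A)\le s\},\qquad\emptyset^s=\emptyset.
\]
Total boundedness of $\F$ makes both $\F$ and $(\mathsf X,d_\F)$ separable, so $A^s$ is Borel. For $\eta\in(0,1]$ we define the \emph{coverage modulus}
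\begin{equation}\label{eq:Phi}
\Phi_\eta(h,s)=\sup_{\mathcal A}\ \E\max_{A\in\mathcal A}\big\{\nu(A)-(1+\eta)\nu_T(A^s)\big\}.
\end{equation}
The supremum is over families of at most $e^h$ Borel sets, one of which is empty. The modulus measures how badly the trajectory can undersample one of $e^h$ regions chosen in advance. It takes values in $[0,1]$, is nondecreasing in $h$ and nonincreasing in $s$, and vanishes for $h<\log2$.

\section{Results}

Our main result holds for every process satisfying \eqref{eq:ts} and \eqref{eq:noise}.

\begin{theorem}\label{thm:main}
Let $r\in[1,2]$ and $\eta\in(0,1]$. Every estimator $\tilde f$ with values in $\F$ satisfies
\begin{equation}\label{eq:main}
\R_r(\tilde f)\le(1+7\eta)\,\mathcal E(\tilde f)+\frac4\eta\left(\int_0^B\Phi_\eta(H(s),s)\,ds^r\right)^{1/r}.
\end{equation}
Moreover, for all $\gamma>0$ and $\alpha\in[0,\gamma]$,
\begin{align}
\mathcal E(\hat f)^2&\le\frac{8\sigma^2H(\gamma)}T+16\alpha\sigma\sqrt{d_y}+\frac{48\sigma}{\sqrt T}\int_\alpha^\gamma\sqrt{H(s)}\,ds,\label{eq:train}\\
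\mathcal E(\hat f^\gamma)^2&\le\frac{8\sigma^2H(\gamma)}T+2\gamma^2.\label{eq:trainnet}
\end{align}
\end{theorem}

Up to constants, \eqref{eq:train} is the training term of \cite[Theorem 1]{ZSM}. The improvement lies in the integral in \eqref{eq:main}. It replaces their generalization term
\begin{equation}\label{eq:old}
3\delta+\sqrt{2\sigma_T^2H(\delta)},
\end{equation}
where $\delta>0$ is free and $\sigma_T^2$ is a common subgaussian parameter of the averages $\frac1T\sum_t|f(x_t)-g(x_t)|$, $f,g\in\F$.

To obtain rates, suppose that for some $\tau\ge1$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:power}
\Phi_1(h,s)\le24\,(\tau h/T)^\theta\qquad\text{for all }h\ge0.
\end{equation}
Section~\ref{sec:cond} verifies this with $\theta=1$ for contracting systems and for chains with finite mixing time, and with $\theta<1$ under polynomial mixing.

\begin{theorem}[Nonparametric Rates]\label{thm:np}
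Let $H(s)\le ps^{-q}$ for all $s>0$, and put $\delta_T=(p\tau/T)^{1/q}$. Suppose that $\delta_T\le B$ and that \eqref{eq:power} holds for $s\in[\delta_T,B]$. If $q<2$, then
\[
\R_r(\hat f)\lesssim\left(\frac{p\sigma^2}T\right)^{\frac1{2+q}}+
\begin{cases}
B^{1-q\theta/r}(p\tau/T)^{\theta/r},&q\theta<r,\\
(p\tau/T)^{1/q}\log^{1/r}(eB/\delta_T),&q\theta=r,\\
(p\tau/T)^{1/q},&q\theta>r,
\end{cases}
\]
with a constant depending only on $q,\theta,r$. For every $q>0$, the same bound holds for $\hat f^\gamma$ with $\gamma=(p\sigma^2/T)^{1/(2+q)}$.
\end{theorem}

\begin{theorem}[Parametric Rates]\label{thm:par}
Let $H(s)\le p\log(1+c/s)$ for all $s>0$. Suppose that \eqref{eq:power} holds for $s\in(0,B]$, possibly with an extra factor $\log(eB/s)$ on the right. Then
\[
\R_r(\hat f)\lesssim\sqrt{\frac{p\sigma^2}T\log\Big(e+\frac{c\sqrt T}{\sigma\sqrt p}\Big)}+B\left(\frac{p\tau\log(e+c/B)}T\right)^{\theta/r}.
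\]
\end{theorem}

When $\theta=1$, the second term of Theorem~\ref{thm:np} has exponent $1/\max\{q,r\}$, which always exceeds $1/(2+q)$.

A measure of dependence other than $\sigma_T^2$ is necessary for such a gain. To see this, let $x_0=\dots=x_{T-1}$ be uniform on $\{1,\dots,N\}$ with $N\ge5$. Take $w_t=0$, $f_\star=0$ and $\F=\{0\}\cup\{\delta\mathbf 1_{\{x\ne i\}}:i\le N\}$. Then $p=\delta^q\log(N+1)$ is admissible. A Bernoulli$(\pi)$ variable has subgaussian parameter at most $(1-2\pi)/(2\log(1/\pi-1))$ \cite{KS}, so $\sigma_T^2\lesssim\delta^2/\log N$. The function $\delta\mathbf 1_{\{x\ne x_0\}}$ is an LSE, and its risk is at least $\delta/2\gtrsim(p\sigma_T^2)^{1/(2+q)}$. Thus the rate that \eqref{eq:old} gives is the best possible for the LSE in terms of $\sigma_T^2$ alone.

\subsection{Sufficient Conditions for Coverage: Stability and Mixing}\label{sec:cond}

Each of the next three propositions bounds the modulus by an explicit function $\phi$. They are proved in Appendix~\ref{app:stab}. None requires stationarity.

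\paragraph{Contracting systems}
Let $x_{t+1}=G_t(x_t,\zeta_t)$, with $x_0,\zeta_0,\zeta_1,\dots$ independent. For $t\ge k\ge1$, restart the system at time $t-k$ from an independent copy of $x_{t-k}$, drive it by the same $\zeta_{t-k},\dots,\zeta_{t-1}$, and call the resulting state $x_t^{(k)}$. This is the usual coupling for such systems; see \cite{Wu}. For $K\ge B$ and $\lambda\in(0,1)$, we call the system \emph{$(K,\lambda)$-forgetting} if
\begin{equation}\label{eq:forget}
d_\F(x_t,x_t^{(k)})\le K\lambda^k\quad\text{almost surely, for all }1\le k\le t<T.
\end{equation}
For example, consider \eqref{eq:ar} with independent noise. If $f_\star$ is a $\lambda$-contraction in a norm for which $\mathsf X$ has diameter $D$ and every $f\in\F$ is $L$-Lipschitz, then \eqref{eq:forget} holds with $K=\max\{B,2LD\}$.

\begin{proposition}[Contraction Implies Coverage]\label{prop:con}
For a $(K,\lambda)$-forgetting system and $s\le B$, we have $\Phi_\eta\le2\phi/\eta$ with
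\[
\phi(h,s)=\min\left\{1,\frac{h\log(eK/s)}{(1-\lambda)T}\right\}.
\]
If \eqref{eq:forget} holds only in expectation, then $\Phi_\eta\le5\phi/\eta$ with $KT$ in place of $K$.
\end{proposition}

The second assertion accommodates unbounded states. Under \eqref{eq:forget}, Theorem~\ref{thm:np} applies with $\theta=1$ and $\tau=\log(e+K(T/p)^{1/q})/(1-\lambda)$. Theorem~\ref{thm:par} applies with $\theta=1$ and $\tau=\log(eK/B)/(1-\lambda)$.

\paragraph{Mixing systems}
A Markov chain with kernel $P$ and invariant law $\pi$ has mixing time at most $\tau\in\{1,2,\dots\}$ if $\sup_xd_{TV}(P^\tau(x,\cdot),\pi)\le1/4$.

\begin{proposition}[Mixing Implies Coverage]\label{prop:mix}
If $(x_t)$ is a Markov chain with mixing time at most $\tau$, then $\Phi_\eta\le24\phi/\eta$ with
\[
\phi(h,s)=\min\{1,\tau h/T\}.
\]
\end{proposition}

The proof also gives this bound for an arbitrary process with $\tau=\|\Gamma\|_{\rm op}^2$, where $\Gamma$ is the dependency matrix used in \cite{ZT}.

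Next let $1=b(0)\ge b(1)\ge\cdots$ tend to zero. The process is \emph{$\beta$-mixing at rate $b$} if, for all $u$ and all $k\ge1$, the joint law of $(x_t)_{t\le u}$ and $(x_t)_{t\ge u+k}$ is within total variation distance $b(k)$ of the product of their laws.

\begin{proposition}[Slow Mixing Implies Coverage]\label{prop:beta}
If $(x_t)$ is $\beta$-mixing at rate $b$, then $\Phi_\eta\le2\phi/\eta$ with
\[
\phi(h,s)=\inf_{k\in\{0,1,\dots\}}\{b(k)+kh/T\}.
\]
\end{proposition}

Suppose $b(k)=\min\{1,(\tau/k)^a\}$ with $\tau\ge1$, and put $\theta=a/(1+a)$. Balancing the two terms shows that $\phi$ lies between $\min\{1,\tau h/T\}^\theta$ and three times this quantity. Hence \eqref{eq:power} holds.

In the first two settings the error also has exponential tails.

\begin{proposition}\label{prop:hp}
Assume the hypothesis of Proposition~\ref{prop:mix}, or assume \eqref{eq:forget} and put $\tau=\log(eK/B)/(1-\lambda)$. For all $\gamma>0$ and $z\ge1$, with probability at least $1-3e^{-z}$,
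\[
\|\hat f-f_\star\|_r\lesssim\left(\gamma^2+\frac{\sigma^2(H(\gamma)+z)}T+\frac\sigma{\sqrt T}\int_0^\gamma\!\sqrt{H(s)}\,ds\right)^{\frac12}
+\left(\int_0^B\!\phi(H(s),s)\,ds^r+\frac{B^r\tau z}T\right)^{\frac1r}.
\]
\end{proposition}

\subsection{Minimax Optimality}

An \emph{entropy profile} is a nonincreasing, right-continuous function $\mathsf h:(0,\infty)\to\{0,1,\dots\}$ with $\mathsf h(B)=0$. Fix a profile and one of the three dependence conditions above. Define
\[
\mathfrak M_r=\sup_{\F}\ \inf_{\tilde f}\ \sup_{\P}\ \R_r(\tilde f).
\]
Here $\F$ ranges over all classes, in any dimension, with $\log_2\mathcal N\le\mathsf h$. The estimator $\tilde f$ is arbitrary and need not take values in $\F$. The law $\P$ ranges over the instances of \eqref{eq:ts} with $f_\star\in\F$ that satisfy \eqref{eq:noise} and the dependence condition.

\begin{theorem}[Minimax Risk]\label{thm:minimax}
Let $T\ge2$ and $r\in[1,2]$. Let the dependence condition be one of the following:
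\begin{enumerate}
\item[(a)] $(K,\lambda)$-forgetting, with $\lambda\ge1/2$ and $K\ge200B$;
\item[(b)] Markov with mixing time at most $\tau$;
\item[(c)] $\beta$-mixing at rate $b$.
\end{enumerate}
Let $\phi$ be the corresponding function from Section~\ref{sec:cond}. Then, for every entropy profile and with universal constants,
\begin{equation}\label{eq:minimax}
\mathfrak M_r\asymp\inf_{\gamma>0}\left(\gamma^2+\frac{\sigma^2\mathsf h(\gamma)}T\right)^{1/2}+\left(\int_0^B\phi(\mathsf h(s),s)\,ds^r\right)^{1/r}.
\end{equation}
The upper bound is attained by $\hat f^\gamma$, with $\gamma$ chosen without knowledge of the dependence. The lower bound holds within the systems \eqref{eq:ar} with i.i.d.\ noise in case (a), and within stationary processes in cases (b) and (c).
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Now let $p\ge B^q$, and take for $\mathsf h$ the right-continuous version of $\lfloor ps^{-q}\rfloor\mathbf 1_{\{s<B\}}$. This profile is at least $ps^{-q}/2$ on $(0,B)$. Evaluating \eqref{eq:minimax} shows that Theorem~\ref{thm:np} is sharp for Markov chains and for polynomial mixing, logarithm included, whenever its first term is at most $B$.

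\subsection{Summary}

Take $p=\sigma=B=1$. For Markov covariates and $q\ne r$, the i.i.d.\ rate $T^{-1/(2+q)}$ is attainable in the worst case if and only if
\[
\tau=O\big(T^{1-\max\{q,r\}/(2+q)}\big).
\]
For $\beta$-mixing coefficients of order $k^{-a}$, it is attainable if and only if
\[
a\ge\frac r{2+q-r}.
\]
Below this threshold the minimax rate is $T^{-a/(r(1+a))}$. For $q<2$ all of these rates are attained by the LSE itself.

\section{Proof Strategy for Theorem~\ref{thm:main}}

The term \eqref{eq:old} comes from a single net, so the entropy at the finest scale is multiplied by the fluctuations of the largest functions. But an error of size $s$ can be located with a net of radius comparable to $s$. Large errors therefore have few possible locations, while the errors with many possible locations are small. To use this, define
\[
\Delta(s)=\sup_{g\in\F_\star}\Big\{\nu\big(|g|>s/\eta+3s\big)-(1+\eta)\,\nu_T\big(|g|\ge s/\eta\big)\Big\}.
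\]
Taking $g=0$ shows that $0\le\Delta\le1$. The following statement holds for every realization of the trajectory.

\begin{proposition}\label{prop:level}
For each $s>0$ there is a nonrandom family $\mathcal A_s\ni\emptyset$ of at most $\mathcal N(s)$ Borel sets such that
\begin{equation}\label{eq:Delta}
\Delta(s)\le\max_{A\in\mathcal A_s}\{\nu(A)-(1+\eta)\nu_T(A^s)\}.
\end{equation}
Moreover, every $g\in\F_\star$ satisfies
\begin{equation}\label{eq:iso}
\|g\|_r\le(1+7\eta)\|g\|_{r,T}+\frac4\eta\left(\int_0^B\Delta(s)\,ds^r\right)^{1/r}.
\end{equation}
\end{proposition}

Only indicator functions occur in \eqref{eq:Delta}. An indicator equals its square, so its second moment is controlled by its mean, and no norm equivalence is needed. The slack $1+\eta$ absorbs the square root fluctuations. The enlargement $A^s$ lets us use couplings that are accurate only to within $s$. Finally, the levels are treated separately, so each can have its own block length.

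\subsection{The Training Error}

For the training error we follow the offset method of \cite{LRS}, adapted to martingale noise in \cite{ZSM}. Put
\[
Z(g)=\frac1T\sum_t\langle w_t,g(x_t)\rangle,\qquad M(g)=4Z(g)-\|g\|_{2,T}^2.
\]

\begin{lemma}\label{lem:offset}
For a fixed bounded $g$, we have $\E e^{TM(g)/(8\sigma^2)}\le1$ and $\E e^{uZ(g)}\le e^{u^2\sigma^2\|g\|_\infty^2/(2T)}$ for all real $u$. If $f_\star+g$ has no larger squared residual than $f_\star+g_0$, then
\begin{equation}\label{eq:basic}
\|g\|_{2,T}^2\le M(g)+2\|g_0\|_{2,T}^2-4Z(g_0).
\end{equation}
\end{lemma}

Chaining the process $M$ gives \eqref{eq:train}. Appendix~\ref{app:main} contains the details.

\section{Applications of Theorem~\ref{thm:main}}

The first example revisits \cite[Example 1]{ZSM}. The entropy bounds for Lipschitz and H\"older classes are from \cite{KT}. When $\delta_T>B$, the bounds in the first two examples hold trivially.

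\begin{example}
Let $\F$ be the class of $1$-Lipschitz maps of $\mathsf X=[-1,1]$ to itself. Consider \eqref{eq:ar} on $\mathsf X$ with independent noise and a $\lambda$-Lipschitz $f_\star$, $\lambda<1$. Here $H(s)\lesssim1/s$, $B=1$ and $K=4$. Theorem~\ref{thm:np} gives
\[
\R_1(\hat f)\lesssim\left(\frac{\sigma^2}T\right)^{1/3}+\frac{\log^2(eT)}{(1-\lambda)T}.
\]
The second term in \cite{ZSM} is $((1-\lambda)^2T)^{-1/3}$.
\end{example}

\begin{example}
Let $\F$ be the unit ball of real-valued H\"older functions of smoothness $m\ne d_x$ on $[0,1]^{d_x}$, so that $q=d_x/m$. For every Markov chain with mixing time at most $\tau$,
\[
\R_1(\hat f^\gamma)\lesssim\left(\frac{\sigma^2}T\right)^{\frac m{2m+d_x}}+\left(\frac\tau T\right)^{\min\{1,m/d_x\}},
\]
with $\gamma$ as in Theorem~\ref{thm:np} and a constant depending on $m$ and $d_x$. The same holds for $\hat f$ if $m>d_x/2$. The conditions of \cite{ZT,ZTPM} do not hold uniformly over these chains, since $\nu$ may give arbitrarily small mass to the support of a fixed bump function.
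\end{example}

\begin{example}
Let $x_{t+1}=\chi(A_\star x_t)+w_t$ with independent noise, $|x|\le R$ on $\mathsf X$, and $\|A_\star\|_{\rm op}\le\lambda<1$. The link $\chi$ is any $1$-Lipschitz map, such as the ReLU. For $\F=\{\chi(A\,\cdot):\|A\|_{\rm op}\le1\}$, a volume argument gives $H(s)\le d_x^2\log(1+2R/s)$. With $B=R$ and $K=4R$, Theorem~\ref{thm:par} gives
\[
\R_1(\hat f)\lesssim\sqrt{\frac{\sigma^2d_x^2}T\log\Big(e+\frac{R\sqrt T}{\sigma d_x}\Big)}+\frac{Rd_x^2}{(1-\lambda)T}.
\]
Up to a logarithm, the second term in \cite[Example 3]{ZSM} is $Rd_x/((1-\lambda)\sqrt T)$.
\end{example}

\section{Discussion}

The minimax risk of learning from one trajectory is the sum of a term that ignores the dependence and a term that ignores the noise. This answers, in the worst case over classes of given entropy, the question in \cite{ZSM} of whether stability or mixing is needed: the price of weakening either is the integral in \eqref{eq:minimax}.

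Three limitations remain. A particular class can be easier than the worst class with the same entropy. The systems in the lower bound of case (a) have dimension up to $T+1$, and we have not determined the risk in fixed dimension. Finally, we assume realizability and finite supremum norm entropy throughout.

\appendix
\section{Proof of Theorem~\ref{thm:main} and its Consequences}\label{app:main}

We repeatedly use the following consequence of Jensen's inequality, for $c>0$:
\begin{equation}\label{eq:max}
\E e^{cX_i}\le1\text{ for all }i\le N\quad\Longrightarrow\quad\E\max_{i\le N}X_i\le c^{-1}\log N.
\end{equation}
Also by Jensen's inequality, the hypothesis of \eqref{eq:max} persists when $c$ is decreased.

\paragraph{Proof of Proposition~\ref{prop:level}}
The expression defining $\Delta(s)$ is lower semicontinuous in $g$. The supremum may therefore be restricted to a countable dense set, and $\Delta$ is jointly measurable in $s$ and the data.

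Let $\mathcal A_s$ consist of the sets $\{|g'|>s/\eta+2s\}$, where $g'$ ranges over a minimal $s$-net of $\F_\star$. A net point within $s$ of $0$ gives the empty set. Given $g\in\F_\star$, choose a net point $g'$ within $s$ of $g$, and let $A$ be its set. Since $|g'|$ is $1$-Lipschitz for $d_\F$,
\[
\{|g|>s/\eta+3s\}\subset A,\qquad A^s\subset\{|g'|\ge s/\eta+s\}\subset\{|g|\ge s/\eta\}.
\]
This proves \eqref{eq:Delta}. In particular, $\Delta(s)=0$ for $s\ge B$.

For any measure $\mu$ and $c>0$, we have $\int_0^\infty\mu(|g|>cs)\,ds^r=c^{-r}\int|g|^rd\mu$, and likewise with $\ge$ in place of $>$. Integrating the definition of $\Delta$ gives
\[
\Big(\frac\eta{1+3\eta}\Big)^r\|g\|_r^r\le(1+\eta)\eta^r\|g\|_{r,T}^r+\int_0^B\Delta(s)\,ds^r.
\]
Take $r$-th roots, and use $(1+3\eta)(1+\eta)\le1+7\eta$ and $1+3\eta\le4$. \hfill$\blacksquare$

\paragraph{Proof of Lemma~\ref{lem:offset}}
By \eqref{eq:noise} and successive conditioning,
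\[
\E\exp\big(uTZ(g)-u^2\sigma^2T\|g\|_{2,T}^2/2\big)\le1\qquad\text{for all real }u.
\]
The choice $u=1/(2\sigma^2)$ gives the first claim, and $\|g\|_{2,T}\le\|g\|_\infty$ gives the second. Comparing residuals gives $\|g\|_{2,T}^2-2Z(g)\le\|g_0\|_{2,T}^2-2Z(g_0)$. Doubling this and rearranging yields \eqref{eq:basic}. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:main}}
Apply \eqref{eq:iso} to $g=\tilde f-f_\star$ and take $L^r(\P)$ norms. By \eqref{eq:Delta}, $\E\Delta(s)\le\Phi_\eta(H(s),s)$. Since $r\le2$, we also have $(\E\|g\|_{r,T}^r)^{1/r}\le\mathcal E(\tilde f)$. This proves \eqref{eq:main}.

For \eqref{eq:trainnet}, apply \eqref{eq:basic} with $f_\star+g_0$ a net point within $\gamma$ of $f_\star$. Then use $\E Z(g_0)=0$, and bound the maximum of $M$ over the net by \eqref{eq:max}.

For \eqref{eq:train}, the choice $g_0=0$ gives $\mathcal E(\hat f)^2\le\E\sup_{g\in\F_\star}M(g)$. Put $\gamma_j=2^{-j}\gamma$, and let $\pi_jg$ be a nearest point to $g$ in a minimal $\gamma_j$-net of $\F_\star$. Define $\bar g=(1-\gamma/|\pi_0g|)_+\,\pi_0g$, with value zero where $\pi_0g$ vanishes. Pointwise, $|\bar g|\le|g|$ and $|\bar g-\pi_0g|\le\gamma$. Hence
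\begin{equation}\label{eq:split}
M(g)\le M(\bar g)+4Z(g-\bar g).
\end{equation}
There are at most $\mathcal N(\gamma)$ functions $\bar g$, so $\E\sup_gM(\bar g)\le8\sigma^2H(\gamma)/T$.

Write $\pi_{-1}g=\bar g$. For each $j\ge0$, the differences $\pi_jg-\pi_{j-1}g$ take at most $e^{2H(\gamma_j)}$ values and have supremum norm at most $3\gamma_j$. By Lemma~\ref{lem:offset} and the maximal inequality for subgaussian variables,
\[
\E\sup_gZ(\pi_jg-\pi_{j-1}g)\le6\sigma\gamma_j\sqrt{H(\gamma_j)/T}\le\frac{12\sigma}{\sqrt T}\int_{\gamma_{j+1}}^{\gamma_j}\sqrt{H(s)}\,ds.
\]
Suppose $\alpha>0$, and sum over those $j\ge0$, possibly none, with $\gamma_{j+1}\ge\alpha$. What remains of $g-\bar g$ has supremum norm at most $4\alpha$. Since $\E|w_t|\le\sigma\sqrt{d_y}$, it contributes at most $4\alpha\sigma\sqrt{d_y}$ to $\E\sup_gZ(g-\bar g)$. Substituting in \eqref{eq:split} gives \eqref{eq:train}. The case $\alpha=0$ follows by taking a limit. \hfill$\blacksquare$

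\subsection{Proof of Theorem~\ref{thm:np}}
Take $\alpha=0$ and $\gamma=(p\sigma^2/T)^{1/(2+q)}$. Then $\mathcal E(\hat f^\gamma)^2\le10\gamma^2$. If $q<2$, then also $\mathcal E(\hat f)^2\le(8+96/(2-q))\gamma^2$. Using $\Phi_1\le1$ below $\delta_T$ and \eqref{eq:power} above it,
\[
\int_0^B\Phi_1(H(s),s)\,ds^r\le\delta_T^r+24r\,\delta_T^{q\theta}\int_{\delta_T}^Bs^{r-1-q\theta}ds.
\]
In the three cases this is at most a constant times $B^{r-q\theta}\delta_T^{q\theta}$, $\delta_T^r\log(eB/\delta_T)$ and $\delta_T^r$, respectively. Apply \eqref{eq:main} with $\eta=1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:par}}
For $s\le u$ we have $\log(1+c/s)\le\log(e+c/u)\log(eu/s)$. With $u=\gamma=\sigma\sqrt{p/T}$ and $\alpha=0$, inequality \eqref{eq:train} gives $\mathcal E(\hat f)^2\lesssim\gamma^2\log(e+c/\gamma)$. With $u=B$ and $\eta=1$, the integral in \eqref{eq:main} is at most
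\[
24\Big(\frac{p\tau\log(e+c/B)}T\Big)^\theta\int_0^B\log^2(eB/s)\,ds^r.
\]
The last integral is at most $5B^r$. \hfill$\blacksquare$

\section{Proofs Related to Stability and Mixing}\label{app:stab}

We begin with a standard multiplicative Chernoff bound, applied along residue classes.

\begin{lemma}\label{lem:block}
Let $k\ge1$. Let $\mathcal G_t$ be $\sigma$-fields with $\mathcal G_{t-k}\subset\mathcal G_t$, trivial for $t<0$. Let $V_t\in[0,1]$ be $\mathcal G_t$-measurable, and put $p_t=\E[V_t\mid\mathcal G_{t-k}]$. Then
\[
\E\exp\Big(\frac\eta{2k}\sum_{t=0}^{T-1}\big(p_t-(1+\eta)V_t\big)\Big)\le1.
\]
\end{lemma}

\begin{proof}
By convexity, $e^{-\eta V_t}\le1-(1-e^{-\eta})V_t\le1-\frac\eta{1+\eta}V_t$. Hence
\[
\E\big[e^{c(p_t-(1+\eta)V_t)}\mid\mathcal G_{t-k}\big]\le1
\]
for $c=\eta/(1+\eta)$, and so also for $c=\eta/2$. Let $S_j$ be the sum of $p_t-(1+\eta)V_t$ over $t\equiv j\pmod k$. Successive conditioning gives $\E e^{\eta S_j/2}\le1$. Finally, $\exp(\frac1k\sum_j\eta S_j/2)\le\frac1k\sum_je^{\eta S_j/2}$.
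\end{proof}

For Propositions~\ref{prop:con} and~\ref{prop:mix} we establish the stronger statement
\begin{equation}\label{eq:laplace}
\E\exp\Big(\frac{\eta T}{\kappa(s)}\big[\nu(A)-(1+\eta)\nu_T(A^s)\big]\Big)\le1\qquad\text{for all Borel }A,
\end{equation}
for a suitable $\kappa(s)$. By \eqref{eq:max}, it implies $\Phi_\eta(h,s)\le\min\{1,\kappa(s)h/(\eta T)\}$.

\subsection{Proof of Proposition~\ref{prop:con}}
Fix $k$. Use independent restarts for different $t$, and put $x_t^{(k)}=x_t$ for $t<k$. Each $x_t^{(k)}$ has the law of $x_t$. Along a residue class modulo $k$ these variables are independent, because they use disjoint sets of innovations. Lemma~\ref{lem:block} therefore applies with $\mathcal G_t$ generated by $x_t^{(k)},x_{t-k}^{(k)},\dots$, with $V_t=\mathbf 1_A(x_t^{(k)})$, and with $p_t=\P(x_t\in A)$. Also,
\begin{equation}\label{eq:couple}
V_t\le\mathbf 1_{A^s}(x_t)+\mathbf 1\{d_\F(x_t,x_t^{(k)})>s\}.
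\end{equation}

Take $k=\max\{1,\lceil\log(K/s)/(1-\lambda)\rceil\}$. Then $K\lambda^k\le s$ and $k\le\log(eK/s)/(1-\lambda)$. Under \eqref{eq:forget} the last term of \eqref{eq:couple} vanishes. This proves \eqref{eq:laplace} with $\kappa(s)=2\log(eK/s)/(1-\lambda)$.

If \eqref{eq:forget} holds only in expectation, replace $K$ by $KT$ in the choice of $k$. The last term of \eqref{eq:couple} does not depend on $A$, and by Markov's inequality its mean is at most $1/T$. Thus $\Phi_\eta(h,s)\le2kh/(\eta T)+2/T$. This is at most $5kh/(\eta T)$ for $h\ge\log2$, and $\Phi_\eta$ vanishes for smaller $h$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:mix}}
We use Samson's inequality \cite[(3.12)]{Sam}, in the form stated in \cite[Section 5]{ZT}. Given random variables $Y_1,\dots,Y_n$, let $\Gamma$ be the upper triangular matrix with unit diagonal and, for $i<j$,
\[
\Gamma_{ij}=\Big(2\sup_Ed_{TV}\big(\Law(Y_j,\dots,Y_n\mid E),\Law(Y_j,\dots,Y_n)\big)\Big)^{1/2}.
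\]
The supremum is over events of positive probability determined by $Y_1,\dots,Y_i$. Then, for bounded $g\ge0$ and $c>0$,
\[
\E\exp\Big(-c\sum_ig(Y_i)\Big)\le\exp\Big(-c\sum_i\E g(Y_i)+\frac{c^2\|\Gamma\|_{\rm op}^2}2\sum_i\E g(Y_i)^2\Big).
\]
Suppose $\|\Gamma\|_{\rm op}^2\le S$. Take $g=\mathbf 1_A$ and $c=\eta/S$. Since $1-\eta/2\ge1/(1+\eta)\ge1/2$, we obtain
\begin{equation}\label{eq:samson}
\E\exp\Big(\frac\eta{2S}\sum_i\big[\P(Y_i\in A)-(1+\eta)\mathbf 1_A(Y_i)\big]\Big)\le1.
\end{equation}
Applied to the whole process, this gives \eqref{eq:laplace} with $\kappa=2\|\Gamma\|_{\rm op}^2$, because $A\subset A^s$.

For the Markov chain, apply \eqref{eq:samson} instead to each residue class modulo $2\tau$. The quantity $\sup_{x,x'}d_{TV}(P^t(x,\cdot),P^t(x',\cdot))$ is submultiplicative in $t$ and is at most $1/2$ at $t=\tau$. For each subsampled chain, therefore, $\Gamma_{ij}\le\sqrt2\,2^{-(j-i)}$ and $\|\Gamma\|_{\rm op}^2\le(1+\sqrt2)^2\le6$. Averaging over the $2\tau$ classes as in Lemma~\ref{lem:block} gives \eqref{eq:laplace} with $\kappa=24\tau$. \hfill$\blacksquare$

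\subsection{Proof of Proposition~\ref{prop:beta}}
Fix $k\ge1$ and a family $\mathcal A$ as in \eqref{eq:Phi}. Let $\mathcal G_t$ be generated by $x_0,\dots,x_t$, and put $p_t(A)=\P(x_t\in A\mid\mathcal G_{t-k})$. The mixing condition gives, for each $t$,
\[
\E\max_{A\in\mathcal A}\{\P(x_t\in A)-p_t(A)\}\le\E\,d_{TV}\big(\Law(x_t\mid\mathcal G_{t-k}),\Law(x_t)\big)\le b(k).
\]
Lemma~\ref{lem:block} and \eqref{eq:max} give
\[
\E\max_{A\in\mathcal A}\Big\{\frac1T\sum_tp_t(A)-(1+\eta)\nu_T(A)\Big\}\le\frac{2kh}{\eta T}.
\]
Hence $\Phi_\eta(h,s)\le b(k)+2kh/(\eta T)$. This also holds for $k=0$, since $b(0)=1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:hp}}
Take $\eta=1$ and put $\varphi(s)=\min\{1,\kappa(s)H(s)/T\}\le24\phi(H(s),s)$. By \eqref{eq:Delta}, \eqref{eq:laplace} and $\Delta\le1$,
\[
\E\exp\big(T(\Delta(s)-\varphi(s))/\kappa(s)\big)\le1.
\]
Let $V=\int_0^B\kappa(s)\,ds^r$, so that $V\le24\tau B^r$. Jensen's inequality for the probability measure $\kappa(s)\,ds^r/V$ gives $\E\exp(\frac TV\int_0^B(\Delta-\varphi)\,ds^r)\le1$. Thus, outside an event of probability at most $e^{-z}$,
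\[
\int_0^B\Delta\,ds^r\le\int_0^B\varphi\,ds^r+Vz/T.
\]

For the training error we use \eqref{eq:split}, Lemma~\ref{lem:offset} and union bounds. Outside an event of probability at most $e^{-z}$, we have $\sup_gM(\bar g)\le8\sigma^2(H(\gamma)+z)/T$. Outside an event of probability at most $\sum_{j\ge0}e^{-z-j-1}\le e^{-z}$, we have for all $j\ge0$
\[
\sup_gZ(\pi_jg-\pi_{j-1}g)\le3\sigma\gamma_j\sqrt{2(2H(\gamma_j)+z+j+1)/T}.
\]
The sum over $j$ is at most a constant times $\sigma T^{-1/2}\big(\int_0^\gamma\sqrt{H(s)}\,ds+\gamma\sqrt z\big)$. Use $\gamma\sigma\sqrt{z/T}\le\gamma^2+\sigma^2z/T$, and substitute in \eqref{eq:basic} and \eqref{eq:iso}. \hfill$\blacksquare$

\section{Proof of the Minimax Bound, Theorem~\ref{thm:minimax}}\label{app:lower}

Denote the two terms in \eqref{eq:minimax} by $\varepsilon$ and $J$. We may assume that $\mathsf h$ is not identically zero, so that $\varepsilon>0$. The upper bound follows from \eqref{eq:main} with $\eta=1$, from \eqref{eq:trainnet}, and from Propositions~\ref{prop:con}--\ref{prop:beta}, since $H\le\mathsf h$.

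We prove $\mathfrak M_r\gtrsim\varepsilon$ and $\mathfrak M_r\gtrsim J$ separately. Both proofs use a form of Assouad's lemma \cite{Tsy} in which $\nu$ may depend on the hypothesis.

\begin{lemma}\label{lem:assouad}
For $\omega\in\{0,1\}^n$, let $\P_\omega$ be a law of the data with regression function $f_\omega$ and test distribution $\nu_\omega$. Suppose that:
\begin{enumerate}
\item[(i)] there are disjoint sets $A_i$ on which the last coordinate of $f_\omega$ equals $s_i\omega_i$, where $s_i\ge0$;
\item[(ii)] there is a measure $\mu$ with $\mu\le\nu_\omega$ for all $\omega$;
\item[(iii)] $d_{TV}(\P_\omega,\P_{\omega'})\le1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate.
\end{enumerate}
Then every estimator satisfies $\max_\omega\R_r(\tilde f)^r\ge\frac18\sum_is_i^r\mu(A_i)$.
\end{lemma}

\begin{proof}
Put $L_i(\omega)=\int_{A_i}|\tilde f-f_\omega|^rd\mu$, and let $\omega,\omega'$ differ only in coordinate $i$. For every real $v$ we have $|v|^r+|v-s_i|^r\ge s_i^r/2$. Hence $L_i(\omega)+L_i(\omega')\ge s_i^r\mu(A_i)/2$. Integrating against $\min\{\P_\omega,\P_{\omega'}\}$ gives $\E_\omega L_i(\omega)+\E_{\omega'}L_i(\omega')\ge s_i^r\mu(A_i)/4$. Average over $\omega$ and sum over $i$.
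\end{proof}

\subsection{The Noise Term}
Put $\gamma=\varepsilon/\sqrt2$ and $n=\mathsf h(\gamma)$. The definition of $\varepsilon$ gives $n\ge T\gamma^2/\sigma^2>0$. Let $u_t$ be i.i.d., equal to $0$ with probability $1/2$ and to each $i\sigma/n$, $1\le i\le n$, with probability $1/(2n)$. Set $g_\omega(0)=0$ and $g_\omega(i\sigma/n)=\gamma\omega_i$. This class has $2^n$ elements and diameter $\gamma$, so it obeys the profile.

Observe $u_t$ and $g_\omega(u_t)+w_t'$, with independent $w_t'\sim N(0,\sigma^2)$. Neighboring hypotheses have Kullback--Leibler divergence $T\gamma^2/(4n\sigma^2)\le1/4$, so (iii) follows from Pinsker's inequality. Lemma~\ref{lem:assouad} gives $\mathfrak M_r\gtrsim\varepsilon$ in cases (b) and (c).

For case (a), take $x_t=(u_t,v_t)$ with $v_0=w_{-1}'$ and $v_{t+1}=g_\omega(u_t)+w_t'$. This is the system \eqref{eq:ar} with $f_\omega(u,v)=(\E u_0,g_\omega(u))$ and i.i.d.\ noise $(u_{t+1}-\E u_0,w_t')$. The noise satisfies \eqref{eq:noise} by Hoeffding's lemma. The pseudometric $d_\F$ depends only on $u$, so the left side of \eqref{eq:forget} is zero. The divergences are unchanged, and (ii) holds with $\mu=\frac12\Law(u_0)\otimes N(0,\sigma^2)$. Thus $\mathfrak M_r^r\ge\gamma^r/32$.

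\subsection{The Dependence Term for Mixing Systems}
Define $s_i=\sup\{s:\mathsf h(s)\ge i\}$, with $\sup\emptyset=0$. Then $B\ge s_1\ge s_2\ge\cdots$ and $\#\{i:s_i>s\}=\mathsf h(s)$. Consequently, a class $\{f_\omega\}$ obeys the profile whenever
\begin{equation}\label{eq:cube}
\|f_\omega-f_{\omega'}\|_\infty\le\max\{s_i:\omega_i\ne\omega_i'\}\qquad\text{for all }\omega\ne\omega'.
\end{equation}

In cases (b) and (c), $\phi=\phi(h)$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi(h)=1$ for $h\ge T$. The increments $m_i=\phi(i)-\phi(i-1)$, $1\le i\le T$, are therefore nonincreasing and sum to one. Moreover,
\begin{equation}\label{eq:abel}
J^r=\int_0^B\sum_{i\le T:\,s_i>s}m_i\,ds^r=\sum_{i=1}^Ts_i^rm_i.
\end{equation}

Take $\mathsf X=\{0,\dots,T\}$, $f_\omega(0)=0$ and $f_\omega(i)=s_i\omega_i$, with Gaussian noise independent of the covariates. The data do not depend on $\omega_i$ unless state $i$ is visited. By Lemma~\ref{lem:assouad}, it suffices to construct a stationary process that satisfies the dependence condition, visits each $i\ge1$ with probability at most $1/2$, and has $\sum_is_i^r\nu(\{i\})\gtrsim J^r$.

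\paragraph{Case (b)}
Let $\nu(\{i\})=m_i/8$ for $i\ge1$, and $\nu(\{0\})=7/8$. Start the chain from $\nu$. At each step, redraw the state from $\nu$ with probability $1-4^{-1/\tau}\le2/\tau$, and otherwise keep it. The mixing time is at most $\tau$. Since $m_i\le\min\{1,\tau/T\}$, state $i$ is visited with probability at most $(1+2T/\tau)m_i/8\le3/8$. Now use \eqref{eq:abel}.

\paragraph{Case (c)}
We give state $i$ the holding time $k_i=\lfloor Tm_i\rfloor$. Let $\zeta_{i,u}$, for $1\le i\le T$ and $u\in\mathbb Z$, be independent Bernoulli variables with mean $1/(4T)$. Call $i$ \emph{active} at time $t$ if $\zeta_{i,u}=1$ for some $u\in(t-k_i,t]$. Let $x_t$ be the smallest active index, or $0$ if there is none. This process is stationary.

We first check the mixing rate. The past $(x_t)_{t\le0}$ is a function of the variables $\zeta_{i,u}$ with $u\le0$. The future $(x_t)_{t\ge k}$ uses only $\sum_i(k_i-k)_+$ of these. Resampling them gives a copy of the future that is independent of the past. The copy differs from the future with probability at most
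\[
\frac1{2T}\sum_i(k_i-k)_+\le\sum_i\Big(m_i-\frac kT\Big)_+=\max_{0\le j\le T}\Big\{\phi(j)-\frac{jk}T\Big\}\le b(k).
\]
The equality holds because the $m_i$ are nonincreasing, and the last inequality follows from the definition of $\phi$. So the process is $\beta$-mixing at rate $b$.

State $i$ is visited during $0,\dots,T-1$ with probability at most $(T+k_i)/(4T)\le1/2$. At a given time, $i$ is active with probability at least $k_i/(8T)$. Independently, no other index is active with probability at least $1-\sum_jk_j/(4T)\ge3/4$. Hence $\nu(\{i\})\ge3k_i/(32T)$.

It remains to account for rounding. Let $n$ be the first index with $\phi(n)=1$. For $1\le i<n$, the infimum defining $\phi(i)$ is attained at some $k\ge1$, so $m_i\ge1/T$. If $n=1$, then $m_1=1$. For $i>n$ we have $m_i=0$. Thus $k_i\ge Tm_i/2$ for all $i$, except possibly $i=n\ge2$. That term of \eqref{eq:abel} is no larger than the first. Therefore $\sum_is_i^rk_i/T\ge J^r/4$, as required.

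\subsection{The Dependence Term for Contracting Systems}
We construct a system in which a rare kick in direction $i$ reveals $\omega_i$, and remains visible until it has decayed to the scale $s_i$. The state changes sign at each step. Without this, the test point itself would reveal the previous value of the regression function.

\paragraph{Choice of holding times}
Put $K_0=K/200\ge B$ and
\[
\ell(s)=\frac{\log(eK_0/s)}{\log(1/\lambda)},\qquad0<s\le B.
\]
Since $\lambda\ge1/2$, we have $\ell(s)\ge1$ and $\ell(s)\asymp\log(eK/s)/(1-\lambda)$. For $s_i>0$ let $k_i=\min\{T/2,\ell(s_i)\}$. These numbers are nondecreasing and at least one. Let $n$ be the largest index with $s_n>0$ and $nk_n\le T$, so that $1\le n\le T$. We claim that
\begin{equation}\label{eq:S}
J^r\lesssim S:=\frac1T\sum_{i\le n}s_i^rk_i.
\end{equation}
Indeed, $\mathsf h(s)=\#\{i\le n:s_i>s\}$ for $s>s_{n+1}$, and $\int_0^{s_i}\ell(s)\,ds^r\le2s_i^r\ell(s_i)$. Therefore
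\[
J^r\lesssim s_{n+1}^r+\sum_{i\le n}\int_0^{s_i}\min\{1,\ell(s)/T\}\,ds^r\le s_{n+1}^r+2S.
\]
If $s_{n+1}>0$, then $2nk_{n+1}>T$. The function $s^r\min\{T/2,\ell(s)\}$ is nondecreasing on $(0,B]$, so $S\ge ns_{n+1}^rk_{n+1}/T\ge s_{n+1}^r/2$. This proves \eqref{eq:S}.

\paragraph{The system}
Let $\Pi$ be the Euclidean projection of $\mathbb R^n$ onto the centered ball of radius $1/4$. Let $\zeta_{-1},\zeta_0,\dots$ be i.i.d., equal to each of the signed basis vectors $\pm e_1,\dots,\pm e_n$ with probability $1/(4T)$, and to zero otherwise. For $u\in\mathbb R^n$, write $u^i$ for the $i$-th coordinate and $u^{-i}$ for the vector of the others. Define
\[
\psi_i(u)=\min\{s_i,\ 10eK_0(u^i-|u^{-i}|)_+\},\qquad g_\omega=\max_{i\le n}\omega_i\psi_i.
\]
The state $x_t=(u_t,v_t)$ starts at $(\zeta_{-1},0)$ and evolves by
\[
u_{t+1}=-\lambda\Pi u_t+\zeta_t,\qquad v_{t+1}=g_\omega(u_t).
\]
This is the system \eqref{eq:ar} with $f_\omega(u,v)=(-\lambda\Pi u,g_\omega(u))$. The noise is i.i.d., centered and bounded by one. Using $\sigma u$ in place of $u$ as the first block of the state gives \eqref{eq:noise}. This change of coordinates affects nothing below, because differences of hypotheses involve only the last coordinate.

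The sets $\{\psi_i>0\}$ are disjoint. So \eqref{eq:cube} holds, and so does (i) with $A_i=\{(u,v):\psi_i(u)=s_i\}$. Each $g_\omega$ is $10\sqrt2eK_0$-Lipschitz. Since $|u_t|\le5/4$ and $\Pi$ is $1$-Lipschitz,
\[
d_\F(x_t,x_t^{(k)})\le20\sqrt2eK_0\cdot\tfrac52\lambda^k\le K\lambda^k.
\]
The system is therefore $(K,\lambda)$-forgetting.

With probability at least $1/2$, none of $\zeta_{-1},\dots,\zeta_{T-2}$ equals $\pm e_i$. In that case $u_t^i=0$ for all $t<T$, and the data do not depend on $\omega_i$. This gives (iii).

\paragraph{The test measure}
If every $\psi_l(u_{t-1})$ vanishes, then $v_t=0$ under every hypothesis. Hence (ii) holds with
\[
\mu(\cdot)=\frac1T\sum_{t=1}^{T-1}\P\big((u_t,0)\in\cdot\,,\ \psi_l(u_{t-1})=0\text{ for all }l\big).
\]
Fix $i\le n$. For integers $1\le j\le k_i$ and $j\le t<T$, consider the event
\[
\zeta_{t-j-1}=(-1)^je_i,\qquad\zeta_{t-j}=\dots=\zeta_{t-1}=0.
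\]
Since $nj\le T$, its probability is $\frac1{4T}(1-\frac n{2T})^j\ge\frac1{8T}$.

On this event $u_{t-j}=(-1)^jz$ for a vector $z$ with $|z-e_i|\le1/4$. Thus $z^i-|z^{-i}|\ge1/2$ and $3/4\le|z|\le5/4$. It follows that $u_t=\lambda^jz/(4|z|)$, and, because $j\le\ell(s_i)$,
\[
u_t^i-|u_t^{-i}|\ge\frac{\lambda^j}{10}\ge\frac{s_i}{10eK_0}.
\]
So $\psi_i(u_t)=s_i$. Also, $u_{t-1}$ is a negative multiple of $z$. Its coordinate of largest absolute value is therefore negative, and every $\psi_l(u_{t-1})$ vanishes.

For fixed $t$, these events are disjoint for different $j$. There are at least $\lfloor k_i\rfloor T/2\ge k_iT/4$ pairs $(t,j)$. Hence $\mu(A_i)\ge k_i/(32T)$. Lemma~\ref{lem:assouad} and \eqref{eq:S} now give $\mathfrak M_r^r\ge S/256\gtrsim J^r$. \hfill$\blacksquare$

\end{document}
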